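\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\RB}{\mathrm{RB}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Exact Error of the Extension-Based Reduced Basis Method for Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the reduced basis method which approximates the Caffarelli--Silvestre extension for a fractional order $s$ by the extensions for $n$ other orders $\sigma_j$. If the extended variable is not discretized, its energy error is bounded above and below by multiples of $\prod_j\min\{1,|1-s/\sigma_j|\}$. This holds for every self-adjoint positive definite operator with discrete spectrum and every nonzero right-hand side, and we identify the asymptotic constant. On a compact interval of orders, every weak greedy algorithm attains the best geometric rate that snapshots from the interval allow. This rate depends only on $s_{\max}/s_{\min}$. With linear elements on graded meshes in the extended variable, we prove geometric convergence at a mesh-independent, though not explicit, rate.

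Danczul and Hofreither asked whether this scheme is a rational Krylov method. It is not. Under a spectral condition which their model problem satisfies, a rational Krylov space of the diffusion operator needs dimension of order $n^2$ to match $n$ greedy snapshots, whatever its poles. We also give an interpolation formula in $s$ which attains the worst-case Kolmogorov width up to a polynomial factor.
\end{abstract}

\section{Introduction}

Many solvers for the spectral fractional diffusion equation $L^su=b$ reduce it to shifted problems $(L+t)w=b$. Examples are quadrature methods \cite{BP}, best rational approximation, and tensor product discretizations \cite{NOS} of the extension problem \cite{CS,ST}. All of them return $r(L)b$ for a rational function $r$; see \cite{H}.

When solutions are needed for many values of $s$, one looks for a small space which contains good approximations to all of them. The reduced basis methods (RBMs) of \cite{DS1,DS2,BGZ,Dinh} build this space by sampling the shift $t$. Danczul and Hofreither \cite{DH} identified these spaces with rational Krylov spaces, which made the theory of rational Krylov methods (RKMs) \cite{G} available for them. Further pole selection rules and sharp scalar estimates can be found in \cite{MR,DHS,BBL}. For dimension $k$ and condition number $\kappa$, the resulting bounds decay like $\exp(-ck/\log\kappa)$. The bound which is uniform in the mesh is root-exponential \cite{Stahl}.

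The RBM of Antil, Chen, and Narayan \cite{ACN} is built differently. It samples the order $s$ and applies Galerkin projection to the extension problem. Its exponential convergence was observed numerically, and we are not aware of a proof; see the discussions in \cite{BGZ,DS2}. The general theory of greedy algorithms \cite{DPW} does not apply directly, because the energy norms for different $s$ are not equivalent. Whether the scheme is an RKM was left open in \cite[Remark~2]{DH}.

Our aim is to determine the error of this method and to answer that question. Suppose first that the extended variable is not discretized. We show that the method is equivalent to a weighted least squares problem for exponential sums. For snapshots $\sigma_1,\dots,\sigma_n\neq s$ with $\sum_j(\sigma_j-s/2)_+\to\infty$, this gives the energy error
\[
 (1+o(1))\Bigl(\frac{\sin\pi s}{\pi s}\Bigr)^{1/2}\lambda_1^{-s/2}\,\norm b\,
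 \prod_{j=1}^n\min\Bigl\{1,\Bigl|1-\frac s{\sigma_j}\Bigr|\Bigr\},
\]
where $\lambda_1$ is the smallest eigenvalue excited by $b$. The rate is thus independent of the domain, the coefficients, the spatial mesh, and the smoothness of $b$. Weak greedy algorithms select snapshots with the optimal rate. For orders in $[s_{\min},s_{\max}]\subset(0,1)$ with $s_{\max}\le2s_{\min}$, the convergence factor is exactly
\[
 \frac{\sqrt{s_{\max}}-\sqrt{s_{\min}}}{\sqrt{s_{\max}}+\sqrt{s_{\min}}}.
\]
Under the spectral condition \eqref{eq:rich}, the $L_2$-error of the fractional solution has the same rate, and an RKM needs dimension of order $n^2$ to be equally accurate. Geometric convergence and, on fine meshes, this lower bound for RKMs persist when linear elements on graded meshes are used in the extended variable. The implementation in \cite{ACN} also replaces the weight of the extension problem by an empirical interpolant. We use the exact weight throughout.

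Our tools for exponential sums are classical: M\"untz's distance formula, the M\"untz--Legendre functions \cite{BE}, and Newman's inequality \cite{Newman}. The product $\prod_j|1-s/\sigma_j|$ also occurs as an upper bound in von Golitschek's proof of M\"untz's theorem \cite{vG}. The greedy snapshots are relatives of Leja points \cite{Leja} and greedy energy points \cite{LS}, but our kernel is not symmetric and requires a different argument.

Section~\ref{sec:problem} introduces the extension problem. Section~\ref{sec:methods} describes the two classes of methods and proves the equivalence with exponential sums. The error analysis and the comparison with RKMs follow in Section~\ref{sec:analysis}. Section~\ref{sec:model} applies the results to the model problem of \cite{DH}.

\section{The fractional diffusion problem and its extension}
\label{sec:problem}

Let $L$ be a self-adjoint positive definite operator with discrete spectrum on a real Hilbert space $H$, with inner product $(\cdot,\cdot)$ and norm $\norm\cdot$. This covers a diffusion operator with Dirichlet conditions on $L_2(\Omega)$ as well as its finite element discretizations. For $0\ne b\in H$ we write
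\[
 b=\sum_i b_i\varphi_i,\qquad L\varphi_i=\lambda_i\varphi_i,\qquad \norm{\varphi_i}=1,\qquad b_i\ne0,\qquad\lambda_1<\lambda_2<\dots,
\]
so that only the eigenvalues excited by $b$ are listed. We seek $u_s=L^{-s}b$ for $s\in(0,1)$.

Put $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$. For functions $V,W:(0,\infty)\to H$ let
\[
 a_s(V,W)=\frac1{d_s}\int_0^\infty y^{1-2s}\bigl[(V',W')+(L^{1/2}V,L^{1/2}W)\bigr]\,dy,
\]
and let $X_s$ be the space on which $\norm V_s=a_s(V,V)^{1/2}$ is finite. The extension $U_s\in X_s$ solves
\begin{equation}\label{eq:ext}
 a_s(U_s,V)=(b,V(0))\qquad\forall V\in X_s.
\end{equation}
We use the following standard facts \cite{ST,NOS}:
\begin{gather}
 U_s(y)=\frac1{\Gamma(s)}\int_0^\infty e^{-y^2/(4t)}e^{-tL}b\;t^{s-1}\,dt,\label{eq:ST}\\
 U_s(0)=u_s,\qquad \lim_{y\to0}y^{1-2s}U_s'(y)=-d_sb,\qquad \norm{L^{s/2}V(0)}\le\norm V_s\quad\forall V\in X_s.\label{eq:trace}
\end{gather}

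Let $x_i=\log\lambda_i$ and $\nu=\sum_ib_i^2\delta_{x_i}$. Some of our lower bounds assume that there are $\theta\in(0,1/2]$ and $\beta,x_0>0$ with
\begin{equation}\label{eq:rich}
 \int e^{\theta x}\,d\nu(x)<\infty,\qquad \nu\bigl([x,x+e^{-\theta x}]\bigr)\ge e^{-\beta x}\quad\text{for all }x\ge x_0.
\end{equation}
This says that $b$ has some positive smoothness but excites all parts of the high spectrum. The condition is assumed only where stated, and it is verified for a model problem in Section~\ref{sec:model}.

Throughout, $\Sigma=[s_{\min},s_{\max}]\subset(0,1)$ and $\varrho=s_{\max}/s_{\min}>1$. For scalar functions, $\norm\cdot_{L_q}$ is the norm of $L_q(0,\infty)$.

\section{Reduced models for fractional diffusion}
\label{sec:methods}

\subsection{Rational Krylov methods}

Given a polynomial $q$ of degree at most $k$ without zeros on the spectrum, the rational Krylov space $\mathcal Q_{k+1}(L,b)$ consists of the vectors $(p/q)(L)b$ with $\deg p\le k$. An RKM chooses the poles and extracts an approximation from this space, usually by Rayleigh--Ritz projection. Our lower bound will apply to all elements of all such spaces. The poles may therefore be complex and depend on $L$, $b$, and $s$, and the extraction is arbitrary.

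\subsection{The extension-based reduced basis method}

Choose distinct $\sigma_1,\dots,\sigma_n\in(0,1)$. As in \cite{DH}, we call the parameters themselves \emph{snapshots}. Let
\[
 \mathcal V_n=\spn\{U_{\sigma_1},\dots,U_{\sigma_n}\}.
\]
The surrogate $U_s^\RB$ minimizes $\frac12\norm V_s^2-(b,V(0))$ over $\mathcal V_n$. Equivalently, it is the Galerkin solution of \eqref{eq:ext} in $\mathcal V_n\cap X_s$. We set
\[
 u_s^\RB=U_s^\RB(0),\qquad \eps_n(s)=\norm{U_s-U_s^\RB}_s,\qquad
 \Theta_n(s)=\prod_{j=1}^n\min\Bigl\{1,\Bigl|1-\frac s{\sigma_j}\Bigr|\Bigr\}.
\]
A sequence of snapshots in $\Sigma$ is \emph{weakly greedy} with parameter $\vartheta\in(0,1]$ if
\begin{equation}\label{eq:greedy}
 \eps_n(\sigma_{n+1})\ge\vartheta\sup_{s\in\Sigma}\eps_n(s),\qquad n=0,1,\dots
\end{equation}

The extension for $L$ equals $\lambda_1^{-s}\widetilde U_s(\sqrt{\lambda_1}\,y)$, where $\widetilde U_s$ is the extension for $L/\lambda_1$. It follows that $\eps_n(s)=\lambda_1^{-s/2}\widetilde\eps_n(s)$. In proving estimates for given snapshots we may therefore assume
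\begin{equation}\label{eq:normal}
 \lambda_1=1,\qquad\norm b=1.
\end{equation}

\subsection{Equivalence with approximation by exponential sums}

Fix $s$ and call a snapshot \emph{active} if $\sigma_j>s/2$. Number the active snapshots $\sigma_1,\dots,\sigma_m$ and define
\begin{gather*}
 p_0=\frac s2,\qquad p_j=\sigma_j-\frac s2,\qquad \mathcal E=\spn\{e^{-p_1x},\dots,e^{-p_mx}\},\\
 \chi(\sigma)=\frac{\Gamma(s)\Gamma(\sigma+1-s)}{\Gamma(\sigma)},\qquad
 w(x)=\sum_{i:\,x_i<x}b_i^2\bigl(1-e^{-(x-x_i)}\bigr)^{-s}.
\end{gather*}

\begin{theorem}\label{thm:equiv}
Assume \eqref{eq:normal}. Then $\mathcal V_n\cap X_s=\spn\{U_{\sigma_1},\dots,U_{\sigma_m}\}$, and for all real $c_j$,
\begin{equation}\label{eq:iso}
 \Bigl\|U_s-\sum_{j=1}^mc_jU_{\sigma_j}\Bigr\|_s^2=\frac{\sin\pi s}\pi\int_0^\infty F^2w\,dx,\qquad
 F(x)=e^{-p_0x}-\sum_{j=1}^mc_j\chi(\sigma_j)e^{-p_jx}.
\end{equation}
In particular, the RBM minimizes $\int F^2w$ over $F\in e^{-p_0x}+\mathcal E$.
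\end{theorem}

\begin{proof}
Let $\sigma,\tau>s/2$ and $p=\sigma+\tau-s$. Consider first a single mode with eigenvalue $\lambda$ and coefficient one. We insert \eqref{eq:ST} into $a_s$ and carry out the Gaussian integral in $y$. All integrands are positive, and we obtain
\[
 a_s(U_\sigma,U_\tau)=\frac{\Gamma(s)}{\Gamma(\sigma)\Gamma(\tau)}\int_0^\infty\!\!\int_0^\infty t^\sigma t'^\tau e^{-\lambda(t+t')}
 \Bigl(\frac{tt'}{t+t'}\Bigr)^{1-s}\Bigl(\frac{1-s}{t+t'}+\lambda\Bigr)\frac{dt\,dt'}{tt'}.
\]
The substitution $t=rv$, $t'=r(1-v)$ separates the double integral into
\[
 \mathrm B(\sigma+1-s,\tau+1-s)\cdot\lambda^{-p}\,\Gamma(p)\,(p+1-s),
\]
where $\mathrm B$ is the Beta function. Hence
\[
 a_s(U_\sigma,U_\tau)=\frac{\chi(\sigma)\chi(\tau)\,\Gamma(p)}{\Gamma(s)\Gamma(p+1-s)}\lambda^{-p}
 =\frac{\sin\pi s}\pi\chi(\sigma)\chi(\tau)\int_{\log\lambda}^\infty e^{-px}(1-\lambda e^{-x})^{-s}\,dx.
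\]
The sum over the modes converges because $p>0$. Thus $U_\sigma\in X_s$, and \eqref{eq:iso} follows from bilinearity and $\chi(s)=1$.

Now let $V\in\mathcal V_n$ involve an inactive snapshot, and let $\sigma\le s/2$ be the smallest snapshot with a nonzero coefficient. By \eqref{eq:trace}, $(V'(y),\varphi_1)\sim cy^{2\sigma-1}$ as $y\to0$ with $c\ne0$. Since $y^{4\sigma-2s-1}$ is not integrable at zero, $V\notin X_s$.
\end{proof}

\begin{remark}
The Laplace transforms of the elements of $\mathcal E$ are rational functions with the prescribed poles $-p_j$. The method thus has a rational structure, but in the variable dual to $\log\lambda$ rather than in $\lambda$.
\end{remark}

\section{Analytical results}
\label{sec:analysis}

We begin with two lemmas on exponential sums, both of a classical nature \cite{BE}. Write $\widehat g(z)=\int_0^\infty g(x)e^{-zx}\,dx$.

\begin{lemma}\label{lem:muntz}
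Let $p_0,\dots,p_m$ be any distinct positive numbers, $\mathcal E=\spn\{e^{-p_jx}:1\le j\le m\}$, and $B=\prod_{j=1}^m|p_0-p_j|/(p_0+p_j)$.
\begin{enumerate}
\item The element $F_*$ of least $L_2$-norm in $e^{-p_0x}+\mathcal E$ satisfies
\begin{equation}\label{eq:Fstar}
 \widehat F_*(z)=\frac{\pm B}{z+p_0}\prod_{j=1}^m\frac{z-p_j}{z+p_j},\qquad \norm{F_*}_{L_2}^2=\frac{B^2}{2p_0},\qquad|F_*(0)|=B.
\end{equation}
\item If $m\ge1$, then $\widehat G(z)=\widehat F_*(z)(p_0+p_1)/(p_1-z)$ defines a function $G\in e^{-p_0x}+\mathcal E$ with
\[
 \norm G_{L_2}^2=B^2\,\frac{p_0+p_1}{2p_0p_1},\qquad\norm G_{L_\infty}^2\le B^2\,\frac{p_0+p_1}{2\sqrt{p_0p_1}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the sign in \eqref{eq:Fstar} so that the residue at $-p_0$ is one. By partial fractions, both rational functions are transforms of elements of $e^{-p_0x}+\mathcal E$. The zeros $\widehat F_*(p_j)=0$ show that $F_*\perp\mathcal E$. Letting $z\to\infty$ gives $|F_*(0)|=B$ and $G(0)=0$. The product in \eqref{eq:Fstar} has modulus one on the imaginary axis, so Plancherel's theorem gives the two $L_2$-norms and $\norm{G'}_{L_2}^2=B^2(p_0+p_1)/2$. Finally,
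$G(x)^2=\int_0^xGG'-\int_x^\infty GG'\le\norm G_{L_2}\norm{G'}_{L_2}$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $g$ be a real linear combination of functions $e^{-p_jx}$ with distinct $p_j>0$, and let $P=\sum_jp_j$. For $x\ge0$ and $R\ge2\max_jp_j$,
\[
 \norm{g'}_{L_\infty}\le11P\norm g_{L_\infty},\qquad \norm g_{L_\infty}\le\sqrt{2P}\,\norm g_{L_2},\qquad |g(-x)|\le2\sqrt{2P}\,e^{Rx+4P/R}\norm g_{L_2}.
\]
\end{lemma}

\begin{proof}
The first estimate is Newman's inequality \cite{Newman}. By Lemma~\ref{lem:muntz}, the functions with transforms
\[
 \widehat\phi_j(z)=\frac{\sqrt{2p_j}}{z+p_j}\prod_{l<j}\frac{z-p_l}{z+p_l}
\]
form an orthonormal basis of the span, and $\phi_j(0)=\sqrt{2p_j}$. This bounds $|g(0)|$, and translation gives the second estimate. Writing $\phi_j(-x)$ as the integral of $\widehat\phi_j(z)e^{-zx}/(2\pi i)$ over $|z|=R$, we find $|\phi_j(-x)|\le2\sqrt{2p_j}\,e^{Rx+4P/R}$. The third estimate follows by the Cauchy--Schwarz inequality.
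\end{proof}

\subsection{The error in the energy norm}

For the exponents of Theorem~\ref{thm:equiv} we have $p_0+p_j=\sigma_j$ and $p_0-p_j=s-\sigma_j$. An inactive snapshot contributes the factor one to $\Theta_n(s)$. Hence $B=\Theta_n(s)$ in Lemma~\ref{lem:muntz}, and it remains to control the weight $w$.

\begin{theorem}\label{thm:main}
Let $s\in(0,1)$ and $c_s=(\sin(\pi s)/(\pi s))^{1/2}$.
\begin{enumerate}
\item For all $L$, $b$, and all snapshots,
\begin{equation}\label{eq:twosided}
 c_s\norm{L^{-s/2}b}\,\Theta_n(s)\le\eps_n(s)\le C_s\lambda_1^{-s/2}\norm b\,\Theta_n(s).
\end{equation}
The constant $C_s$ depends only on $s$ and is bounded on $\Sigma$. It may be replaced by $1.6$ if some $\sigma_j\ge s$.
\item Fix $L$, $b$, and $s$. Along any sequence of snapshot sets which do not contain $s$ and satisfy $\sum_j(\sigma_j-s/2)_+\to\infty$,
\[
 \frac{\eps_n(s)}{\Theta_n(s)}\longrightarrow c_s\lambda_1^{-s/2}\norm b.
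\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $s$ is a snapshot, all terms in \eqref{eq:twosided} vanish. Otherwise assume \eqref{eq:normal}, write $\Theta=\Theta_n(s)$, and let $F$ be the minimizer in Theorem~\ref{thm:equiv}. Split the weight as
\begin{equation}\label{eq:split}
 w=w_0+w_1,\qquad w_0(x)=\sum_{i:\,x_i<x}b_i^2,\qquad w_1(x)=\sum_ib_i^2\,\omega(x-x_i),
\end{equation}
where $\omega(x)=(1-e^{-x})^{-s}-1$ for $x>0$ and $\omega(x)=0$ otherwise. On $(0,\infty)$ we have $b_1^2\le w_0\le1$, and $w_0(x)\to1$ as $x\to\infty$.

\emph{Lower bound.} The function $e^{p_0x_i}F(x_i+\cdot)$ belongs to $e^{-p_0x}+\mathcal E$. Lemma~\ref{lem:muntz} gives $\int_{x_i}^\infty F^2\ge\lambda_i^{-s}\Theta^2/s$. Multiplying by $b_i^2$, summing, and using $w\ge w_0$ proves the left inequality.

\emph{Upper bound.} Let $f=F_*/\Theta$. By \eqref{eq:Fstar},
\begin{equation}\label{eq:modulus}
 |\widehat f(i\xi)|=(\xi^2+s^2/4)^{-1/2}
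\end{equation}
for every choice of snapshots. The Hausdorff--Young inequality bounds $\norm f_{L_q}$ in terms of $s$ and $q$ for each $2\le q<\infty$. Choose $1<r<1/s$ and $q=2r/(r-1)$. Then $\norm{w_1}_{L_r}\le\norm\omega_{L_r}<\infty$, and
\begin{equation}\label{eq:upper}
 \Theta^{-2}\int F^2w\le\int f^2w\le\frac1s+\int f^2w_1\le\frac1s+\norm f_{L_q}^2\norm\omega_{L_r}.
\end{equation}
A fixed $r<1/s_{\max}$ makes this bound uniform on $\Sigma$.

If some snapshot exceeds $s$, call it $\sigma_1$ and use the function $G$ of Lemma~\ref{lem:muntz}. Since $p_0\le p_1$ and $p_0+p_1<1$, we have $\norm G_{L_2}^2\le2\Theta^2/s$ and $\norm G_{L_\infty}^2\le\Theta^2/s$. Moreover, $\int\omega=\sum_{l\ge1}s/(l(l-s))\le2s/(1-s)$. With $\sin\pi s\le4s(1-s)$ it follows that
\[
 \eps_n(s)^2\le\frac{\sin\pi s}\pi\Bigl(\frac2s+\frac2{1-s}\Bigr)\Theta^2\le\frac8\pi\,\Theta^2\le(1.6\,\Theta)^2.
\]

\emph{The limit.} Let $P=\sum_{j\ge1}p_j\to\infty$. For real $z\ge1$, \eqref{eq:Fstar} gives $|\widehat f(z)|\le e^{-2P/z}\to0$. The functions $e^{-zx}$, $z\ge1$, span a dense subspace, so $f\to0$ weakly in $L_2$. By \eqref{eq:modulus}, the extension of $f$ by zero is bounded in $H^{1/4}(\mathbb R)$. Rellich's theorem gives $f\to0$ in $L_2(0,T)$ for every $T$. Since $f$ is bounded in $L_{2q}$, also $f\to0$ in $L_q(0,T)$.

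Splitting the integrals at a large $T$, we conclude that
\[
 \int f^2w_1\to0,\qquad\int\frac{f^2}{w_0}\to\frac1s.
\]
The first limit and \eqref{eq:upper} give $\limsup\Theta^{-2}\int F^2w\le1/s$. Conversely, $F-F_*\in\mathcal E$ is orthogonal to $f$, and therefore
\[
 \frac{\Theta^2}{s^2}=\Bigl(\int Ff\Bigr)^2\le\int F^2w\cdot\int\frac{f^2}{w_0}.
\]
Thus $\Theta^{-2}\int F^2w\to1/s$, and \eqref{eq:iso} completes the proof.
\end{proof}

\subsection{The error in the fractional solution}

One might expect the trace $u_s^\RB$ to converge faster than the extension. Indeed, Galerkin orthogonality gives $(b,u_s-u_s^\RB)=\eps_n(s)^2$, so the rate doubles when $b$ is an eigenvector. Under \eqref{eq:rich} there is no gain in the geometric rate.

\begin{theorem}\label{thm:trace}
We always have $\norm{u_s-u_s^\RB}\le C_s\lambda_1^{-s}\norm b\,\Theta_n(s)$. If \eqref{eq:rich} holds, there is $C=C(L,b,\Sigma)$ such that for all $s\in\Sigma$, $n\ge2$, and all snapshots,
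\[
 \norm{u_s-u_s^\RB}\ge e^{-C\sqrt n\log n}\,\Theta_n(s).
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:trace} and \eqref{eq:twosided}. For the lower bound assume $\Theta=\Theta_n(s)>0$ and \eqref{eq:normal}. The normalization preserves \eqref{eq:rich} after a change of $\theta$, $\beta$, and $x_0$. Let $c_j$ be the coefficients of $U_s^\RB$, let $F$ be as in \eqref{eq:iso}, and put $E(x)=e^{-p_0x}-\sum_{j=1}^mc_je^{-p_jx}$. Then
\begin{equation}\label{eq:traceerr}
 \norm{u_s-u_s^\RB}^2=\int e^{-sx}E(x)^2\,d\nu(x).
\end{equation}
The identities $1/\chi(\sigma)=\pi^{-1}\sin(\pi s)\,\mathrm B(\sigma,1-s)$ and $\chi(\sigma)=\sigma\,\mathrm B(\sigma+1-s,s)$, applied to each exponential, yield
\begin{align}
 E(x)&=\frac{\sin\pi s}\pi\int_0^\infty F(x+v)\,e^{-sv/2}(1-e^{-v})^{-s}\,dv,\label{eq:EF}\\
 F(x)&=\int_0^\infty\Bigl(\frac s2E-E'\Bigr)(x+v)\,e^{-(1-s/2)v}(1-e^{-v})^{s-1}\,dv.\label{eq:FE}
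\end{align}

We first show that $E$ is not small near the origin. Since $w\ge b_1^2$, Theorem~\ref{thm:main} gives $\norm F_{L_2}\le C\Theta$. Lemma~\ref{lem:ineq} and \eqref{eq:EF} then give
\begin{equation}\label{eq:Esup}
 \norm E_{L_\infty}\le C\sqrt n\,\Theta.
\end{equation}
Let $g_0\in\mathcal E$ represent evaluation at zero in the $L_2$ inner product on $\mathcal E$. Two applications of the second estimate in Lemma~\ref{lem:ineq} show $\norm{g_0}_{L_\infty}\le2n$. Since $\int F_*g_0=0$ and $\int Fg_0w=0$,
\[
 F(0)-F_*(0)=\int Fg_0\,(1-w).
\]
By \eqref{eq:split} and the first part of \eqref{eq:rich}, $\int|1-w|e^{\theta x}\,dx\le C$. Together with $|F_*(0)|=\Theta$, this yields
\[
 \Theta\le Cn\norm{e^{-\theta x}F}_{L_\infty}\le Cn^2\norm{e^{-\theta x}E}_{L_\infty}.
\]
The second step uses \eqref{eq:FE}, $\theta<1-s/2$, and Newman's inequality for $e^{-\theta x}E$. In view of \eqref{eq:Esup}, there is a point $0\le x^*\le C\log n$ with $|E(x^*)|\ge\Theta/(Cn^2)$.

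It remains to transfer this bound to the spectrum. Let $g=e^{-Ax}E$ with $A=(s+\beta)/2$. Let $T=C'\log n\ge\max\{x^*,x_0\}$, and let $\mu=\max_{x\ge T}|g(x)|$ be attained at $\bar x$. Newman's inequality gives $|g'|\le Cn\mu$ on $[T,\infty)$. If $C'$ is large enough, then $|g|\ge\mu/2$ on $[\bar x,\bar x+e^{-\theta\bar x}]$. By \eqref{eq:traceerr} and \eqref{eq:rich},
\[
 \norm{u_s-u_s^\RB}^2=\int e^{\beta x}g^2\,d\nu\ge\mu^2/4.
\]
The exponential sum $e^{-x}g(T+x)$ has $L_2$-norm at most $\mu$ and exponents at most $A+2$. The last estimate of Lemma~\ref{lem:ineq}, with $R=2(A+2)\sqrt n$, gives $|g(x^*)|\le e^{C\sqrt n\log n}\mu$. Since $|g(x^*)|\ge n^{-C}\Theta$, the claim follows.
\end{proof}

\subsection{Optimal and greedy snapshots}

By Theorem~\ref{thm:main}, the choice of snapshots is a scalar problem. Let
\[
 M_n=-\log\min_{\sigma_1,\dots,\sigma_n\in\Sigma}\;\max_{s\in\Sigma}\Theta_n(s),\qquad\gamma=\sup_n\frac{M_n}n,
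\]
where repeated points are allowed. The sequence $M_n$ is superadditive, so $M_n/n\to\gamma$. By scaling, $\gamma$ depends only on $\varrho$.

\begin{theorem}\label{thm:greedy}
There is $c=c(L,b,\Sigma)>0$ such that $\sup_\Sigma\eps_n\ge ce^{-\gamma n}$ for all snapshots in $\Sigma$. Every weakly greedy sequence satisfies
\[
 \lim_{n\to\infty}\Bigl(\sup_{s\in\Sigma}\eps_n(s)\Bigr)^{1/n}=e^{-\gamma}.
\]
Under \eqref{eq:rich}, the same limit holds with $\norm{u_s-u_s^\RB}$ in place of $\eps_n(s)$. Moreover,
\begin{equation}\label{eq:gamma}
 e^{-\gamma}\le\frac{\sqrt\varrho-1}{\sqrt\varrho+1}\quad\text{with equality if }\varrho\le2,\qquad
 \frac{\pi^2}{4\log(4\varrho)}\le\gamma\le\frac{\pi^2}{4\log\varrho}.
\end{equation}
\end{theorem}

\begin{proof}
Let $I=[\log s_{\min},\log s_{\max}]$ and $\xi_j=\log\sigma_j$. Then $\Theta_n(e^\xi)=e^{-W_n(\xi)}$, where
\[
 W_n(\xi)=\sum_{j=1}^nK(\xi-\xi_j),\qquad K(v)=\max\{0,-\log|1-e^v|\}.
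\]
The kernel $K$ is convex and increasing on $(-\infty,0)$, and convex and nonincreasing on $(0,\infty)$. It vanishes for $v\ge\log2$, and
\[
 \int_{\mathbb R}K=-\int_0^2\log|1-t|\,\frac{dt}t=\frac{\pi^2}4.
\]

\emph{Step 1: proof of \eqref{eq:gamma}.} We have $\Theta_n(s)\le\prod_j|1-s/\sigma_j|$, with equality on $\Sigma$ if $\varrho\le2$. The maximum of this product over $\Sigma$ is smallest for the Chebyshev points of $\Sigma$, where it equals $1/T_n(\frac{\varrho+1}{\varrho-1})$. This proves the first assertion. Averaging $W_n$ over $I$ gives the upper bound for $\gamma$.

For $v\le0$ we have $\int_{-\infty}^vK=\sum_{l\ge1}e^{lv}/l^2\le K(v)$. For $v\ge0$, convexity gives $\int_v^\infty K\le\frac12\log2\cdot K(v)$. Let $\mu$ be Lebesgue measure on $I$, plus a unit mass at the right endpoint and a mass $\frac12\log2$ at the left endpoint. Then $K*\mu\ge\pi^2/4$ on $I$, and $\mu(I)<\log(4\varrho)$. Choose points whose empirical measures converge weakly to $\mu/\mu(I)$. Since $K$ is nonnegative and lower semicontinuous, $\liminf n^{-1}\min_IW_n\ge\pi^2/(4\mu(I))$. This gives the lower bound.

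\emph{Step 2: a maximum principle.} We claim that every probability measure $\mu$ on $I$ satisfies
\begin{equation}\label{eq:maxpr}
 \sup_{\supp\mu}K*\mu\ge\gamma.
\end{equation}
Denote the supremum by $D$. The function $K*\mu$ is convex on the closure of each gap of $\supp\mu$, and it does not increase as one moves away from the convex hull of $\supp\mu$. Hence $K*\mu\le D$ on $I$. Let $\xi\mapsto\check\xi$ be the reflection of $I$ about its midpoint. For arbitrary points $\xi_j\in I$ we have $\check\xi-\xi_j=\check\xi_j-\xi$, and so
\[
 \min_IW_n\le\int W_n(\check\xi)\,d\mu(\xi)=\sum_{j=1}^n(K*\mu)(\check\xi_j)\le nD.
\]
Thus $\gamma\le D$.

\emph{Step 3: greedy sequences.} Put $m_n=\min_IW_n$. This sequence is nondecreasing, and $m_n\le\gamma n$. By \eqref{eq:twosided} and \eqref{eq:greedy}, $W_{j-1}(\xi_j)\le m_{j-1}+C$ with $C$ independent of $j$. For $i<j$ it follows that
\begin{equation}\label{eq:increment}
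 \sum_{i<l<j}K(\xi_j-\xi_l)=W_{j-1}(\xi_j)-W_i(\xi_j)\le m_{j-1}-m_i+C.
\end{equation}
Take a subsequence along which $m_n/n$ tends to its lower limit. By Helly's theorem and weak compactness, we may assume that
\[
 \frac{m_{\lfloor nt\rfloor}}n\to m(t)\quad(0\le t\le1),\qquad
 \frac1n\sum_{j=1}^n\delta_{(j/n,\xi_j)}\to\Pi\quad\text{weakly on }[0,1]\times I.
\]
The first marginal of $\Pi$ is Lebesgue measure, so $\Pi=\mu_t(d\xi)\,dt$ with probability measures $\mu_t$. Almost every $t\in(0,1)$ has the following properties:
\begin{itemize}
\item the nondecreasing function $m$ is differentiable at $t$;
\item $\{t\}\times\supp\mu_t\subset\supp\Pi$;
\item $(t-t')^{-1}\int_{t'}^t\mu_r\,dr\to\mu_t$ weakly as $t'\uparrow t$.
\end{itemize}
The last property is Lebesgue's differentiation theorem, applied to a countable dense subset of $C(I)$.

Fix such a $t$ and $\xi\in\supp\mu_t$. There are indices $j_n$ with $(j_n/n,\xi_{j_n})\to(t,\xi)$. Use \eqref{eq:increment} with $j=j_n$ and $i=\lfloor nt'\rfloor$, and replace $K$ by the uniformly continuous kernel $K_R=\min\{K,R\}$. Dividing by $n$ and passing to the limit gives
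\[
 \int_{t'}^t(K_R*\mu_r)(\xi)\,dr\le m(t)-m(t').
\]
Divide by $t-t'$, let $t'\uparrow t$, and then let $R\to\infty$. We obtain $K*\mu_t\le m'(t)$ on $\supp\mu_t$. By \eqref{eq:maxpr}, $m'\ge\gamma$ almost everywhere, so $m(1)\ge\gamma$. Hence $m_n/n\to\gamma$.

The assertions on the errors now follow from Theorems~\ref{thm:main} and~\ref{thm:trace}.
\end{proof}

\subsection{Discretization of the extended variable}

Consider a mesh $0=y_0<y_1<\dots<y_M=Y$ with
\begin{equation}\label{eq:mesh}
 y_{l+1}\le\varkappa\,y_l,\qquad l\ge1,
\end{equation}
for some $\varkappa>1$. Geometric meshes satisfy this condition. So do the graded meshes $y_l=Y(l/M)^\alpha$ of \cite{NOS}, with $\varkappa=2^\alpha$. Let $\mathcal S$ be the space of continuous piecewise linear functions which vanish for $y\ge Y$. Let $U_s^{\mathcal S}$ be the Galerkin solution of \eqref{eq:ext} in $\mathcal S\otimes\operatorname{dom}(L^{1/2})$. The reduced basis error is now
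\[
 \eps_n^{\mathcal S}(s)=\min_{c_j}\Bigl\|U_s^{\mathcal S}-\sum_{j=1}^nc_jU_{\sigma_j}^{\mathcal S}\Bigr\|_s.
\]

We will continue $U_\sigma^{\mathcal S}$ to complex $\sigma$. Coercivity cannot give a uniform bound there, because the phase of $y^{1-2\sigma}$ rotates without bound as $y\to0$. We use an inf-sup estimate instead. For scalar $v$, write $|v|_s^2=\int_0^\infty y^{1-2s}(|v'|^2+|v|^2)\,dy$.

\begin{lemma}\label{lem:infsup}
There are $\delta,C>0$, depending only on $\Sigma$ and $\varkappa$, with the following property. For $s\in\Sigma$, complex $|\zeta|\le\delta$, and complex-valued $v\in\mathcal S$, there is a complex-valued $\psi\in\mathcal S$ with
\[
 \Bigl|\int_0^\infty y^{1-2s-2\zeta}(\bar v'\psi'+\bar v\psi)\,dy\Bigr|\ge\frac12|v|_s^2,\qquad|\psi(0)|\le C|v|_s.
\]
\end{lemma}

\begin{proof}
It suffices to find $\psi$ such that $r_0=y^{-2\zeta}\psi-v$ and $r_1=y^{-2\zeta}\psi'-v'$ satisfy
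\begin{equation}\label{eq:comm}
 \int_0^\infty y^{1-2s}(|r_0|^2+|r_1|^2)\,dy\le C|\zeta|^2|v|_s^2.
\end{equation}
For small $\delta$ this gives the first claim. It also gives $|\psi|_{s+2\operatorname{Re}\zeta}\le2|v|_s$, and the scalar case of the trace inequality in \eqref{eq:trace} yields the second claim.

Let $\eta=(1-s_{\max})/2$ and $\delta\le\eta/4$. Then $|t^{2\zeta}-1|\le C|\zeta|t^\eta$ for $t\ge1$. On each element $J=(y_l,y_{l+1})$, every linear polynomial $g$ satisfies
\begin{equation}\label{eq:local}
 \max_J|g|^2\int_Jy^{1-2s}(y_{l+1}/y)^{2\eta}\,dy\le C\int_Jy^{1-2s}|g|^2\,dy.
\end{equation}
This follows from norm equivalence, using \eqref{eq:mesh} if $l\ge1$ and scaling if $l=0$.

Let $y_*$ be the first node that is at least $1$, or $y_*=Y$ if there is none. Define $\psi$ by
\[
 \psi(y_l)=y_l^{2\zeta}v(y_l)\quad\text{if }y_l\ge y_*,\qquad
 \psi'=y_{l+1}^{2\zeta}v'\ \text{ on }(y_l,y_{l+1})\quad\text{if }y_{l+1}\le y_*.
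\]
On an element $J$ to the right of $y_*$ we have $y_l\ge1$. For either endpoint $y_e$ and $y\in J$, it follows that $|(y_e/y)^{2\zeta}-1|\le C|\zeta|\min\{1,|J|\}$. Expanding in the nodal basis gives $|r_0|+|r_1|\le C|\zeta|\max_J|v|$. On an element to the left of $y_*$ we have $|r_1|\le C|\zeta|(y_{l+1}/y)^\eta|v'|$. All these contributions to \eqref{eq:comm} are controlled by \eqref{eq:local}.

It remains to estimate $r_0$ on $(0,y_*)$. If $y_*=y_1$, then $\psi=y_1^{2\zeta}v$ there, and \eqref{eq:local} applies again. Otherwise $y_*\le\varkappa$. Let $\hat y(t)$ be the right endpoint of the element containing $t$. Then
\[
 r_0(y)=\bigl((y_*/y)^{2\zeta}-1\bigr)v(y_*)-\int_y^{y_*}\bigl((\hat y(t)/y)^{2\zeta}-1\bigr)v'(t)\,dt.
\]
The Cauchy--Schwarz and trace inequalities give $|v(y_*)|+\int_0^{y_*}|v'|\le C|v|_s$. Hence $|r_0(y)|\le C|\zeta|(y_*/y)^\eta|v|_s$, and integration proves \eqref{eq:comm}.
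\end{proof}

\begin{theorem}\label{thm:discrete}
Assume \eqref{eq:mesh}. There are $\delta,c,C>0$, depending only on $\Sigma$ and $\varkappa$, such that the following holds.
\begin{enumerate}
\item For all $s\in\Sigma$ and all snapshots,
\[
 \eps_n^{\mathcal S}(s)\le C\lambda_1^{-s/2}\norm b\prod_{j=1}^n\min\{1,|s-\sigma_j|/\delta\}.
\]
\item If the snapshots satisfy \eqref{eq:greedy} with $\eps_n^{\mathcal S}$ in place of $\eps_n$, then
\[
 \sup_\Sigma\eps_n^{\mathcal S}\le C\vartheta^{-1}e^{-cn}\norm b\max_{s\in\Sigma}\lambda_1^{-s/2}.
\]
\item Let $\dim H<\infty$, and fix $s$ and snapshots $\sigma_j>s/2$. If first the mesh width tends to zero and then $Y\to\infty$, with $\varkappa$ fixed, then $\eps_n^{\mathcal S}(s)\to\eps_n(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim assume \eqref{eq:normal}. Separation of variables gives
\begin{equation}\label{eq:modes}
 U_\sigma^{\mathcal S}(y)=d_\sigma\sum_ib_i\lambda_i^{-\sigma}\,v_{\sigma,i}(\sqrt{\lambda_i}\,y)\,\varphi_i.
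\end{equation}
Here $v=v_{\sigma,i}$ is the solution of
\begin{equation}\label{eq:1d}
 \int_0^\infty y^{1-2\sigma}(v'\psi'+v\psi)\,dy=\psi(0)\qquad\text{for all }\psi
\end{equation}
in the finite element space on the mesh dilated by $\sqrt{\lambda_i}$. Dilation preserves \eqref{eq:mesh}. By Lemma~\ref{lem:infsup}, applied to $\bar v$, the system \eqref{eq:1d} is uniquely solvable for complex $|\sigma-s|\le\delta$, and $|v_{\sigma,i}|_s\le C$. Its coefficients, and hence its solution, are holomorphic in $\sigma$. After decreasing $\delta$ we may assume $|\lambda_i^{s-2\sigma}|\le1$. Then \eqref{eq:modes} is holomorphic near the disc $|\sigma-s|\le\delta$, with values in the complexification of $X_s$, and $\norm{U_\sigma^{\mathcal S}}_s\le C$.

Let $\mathcal B$ be the Blaschke product of this disc whose zeros are the snapshots in its interior. We may assume that $s$ is not a snapshot. By the residue theorem,
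\[
 \frac1{2\pi i}\oint_{|\sigma-s|=\delta}\frac{\mathcal B(s)}{\mathcal B(\sigma)}\,\frac{U_\sigma^{\mathcal S}}{\sigma-s}\,d\sigma=U_s^{\mathcal S}-\sum_jc_jU_{\sigma_j}^{\mathcal S}
\]
with real $c_j$. The norm of the left side is at most $C|\mathcal B(s)|$, which is the asserted bound.

For the second claim, split $\Sigma$ into $N=\lceil e/\delta\rceil$ intervals of length at most $\delta/e$. One of them contains at least $(n+1)/N$ of the first $n+1$ snapshots. Let $\sigma_{j+1}$ be the last of these. The errors are nonincreasing in $n$, so
\[
 \vartheta\sup_\Sigma\eps_n^{\mathcal S}\le\eps_j^{\mathcal S}(\sigma_{j+1})\le Ce^{1-(n+1)/N}\norm b\max_{s\in\Sigma}\lambda_1^{-s/2}.
\]

For the third claim, note that the $U_{\sigma_j}$ are linearly independent. It therefore suffices to show that, for real $\sigma\in(s/2,1)$, the solution $v$ of \eqref{eq:1d} converges in $|\cdot|_s$ to its exact counterpart. For fixed $Y$, C\'ea's lemma gives convergence in $|\cdot|_\sigma$ to the solution of the truncated problem. This implies convergence in $|\cdot|_s$ away from zero, and a uniform bound on $|v|$.

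Test \eqref{eq:1d} with the function which equals one on $[0,y_l]$ and zero beyond $y_{l+1}$. This gives $|v'|\le Cy_{l+1}^{2\sigma-1}$ on $(y_l,y_{l+1})$. The contribution of $(0,y_l)$ to $|v|_s^2$ is thus $O(y_l^{4\sigma-2s}+y_l^{2-2s})$, uniformly in the mesh. Convergence on all of $(0,Y)$ follows. Finally, the truncated and untruncated solutions differ on $(0,Y)$ by an $O(e^{-2Y})$ multiple of $y^\sigma I_{-\sigma}(y)$, where $I_{-\sigma}$ is the modified Bessel function. This difference and the tail beyond $Y$ tend to zero in $|\cdot|_s$.
\end{proof}

\subsection{Comparison with rational Krylov methods}

Root-exponential lower bounds are classical in uniform rational approximation; see \cite{Stahl}. We need one for a fixed right-hand side and a discrete spectrum, to which the poles may be adapted. It rests on the well-known rank bound for Loewner matrices of rational functions.

For a diffusion operator $L$, let $(L_h,b_h)$ denote a convergent family of conforming finite element discretizations, with $b_h$ the $L_2$-projection of $b$. The associated measures $\nu_h$ converge weakly to $\nu$, because $\norm{b_h}\to\norm b$ and $(b_h,(L_h+t)^{-1}b_h)\to(b,(L+t)^{-1}b)$ for all $t\ge0$.

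\begin{theorem}\label{thm:rkm}
Assume \eqref{eq:rich} and let $s\in(0,1)$. There is $C=C(L,b,s)$ such that, for all $k\ge1$,
\[
 \norm{L^{-s}b-r(L)b}\ge e^{-C\sqrt k}
\]
for every complex rational function $r$ of type $(k,k)$ for which $r(L)b$ is defined. The same bound holds for $(L_h,b_h)$ if $h\le h_0(k)$.
\end{theorem}

\begin{proof}
Let $f(\lambda)=\lambda^{-s}$ and denote the error by $\eps$. Put $N=2k$, $\eta=k^{-1/2}$, and
\[
 J_i=(X+i\eta,\;X+i\eta+\eta/2),\qquad i=1,\dots,N.
\]
Here $X=C_0\sqrt k$, with $C_0$ so large that $X\ge x_0$ and $e^{-\theta X}<\eta/6$ for all $k$. By \eqref{eq:rich}, the first and the last open third of each $J_i$ have $\nu$-measure at least $e^{-C\sqrt k}$. For $h\le h_0(k)$, their $\nu_h$-measure is at least half as large. We use no other property of the measure.

We can therefore choose $\xi_i$ in the first and $\xi_i'$ in the last third of $J_i$ such that $|f-r|\le\eps e^{C\sqrt k}$ at $e^{\xi_i}$ and at $e^{\xi_i'}$. Define the scaled Loewner matrix
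\[
 \mathbb L[g]_{ij}=\frac{g(e^{\xi_i})-g(e^{\xi_j'})}{2\sinh((\xi_j'-\xi_i)/2)}.
\]
If $r=p/q$, then $(p(\lambda)q(\lambda')-p(\lambda')q(\lambda))/(\lambda'-\lambda)$ is a polynomial of degree less than $k$ in each variable. Thus $\mathbb L[r]$ has rank at most $k$. Since $|\xi_i-\xi_j'|\ge\eta/6$, we have $\norm{\mathbb L[f-r]}\le\eps e^{C\sqrt k}$. The entries of $\mathbb L[f]$ lie in $(0,1)$. Estimating its first $k$ and last $k$ singular values separately gives
\begin{equation}\label{eq:detupper}
 \det\mathbb L[f]\le N^k\bigl(\eps e^{C\sqrt k}\bigr)^k.
\end{equation}

On the other hand, the formula $\lambda^{-s}=\frac{\sin\pi s}\pi\int_0^\infty t^{-s}(t+\lambda)^{-1}dt$ gives
\[
 \mathbb L[f]_{ij}=\frac{\sin\pi s}{4\pi}\int_{\mathbb R}\frac{e^{-sv}\,dv}{\cosh\frac{\xi_i-v}2\cosh\frac{\xi_j'-v}2}.
\]
By the determinant identities of Andr\'eief and Cauchy,
\begin{gather*}
 \det\mathbb L[f]=\Bigl(\frac{\sin\pi s}{4\pi}\Bigr)^N\int_{v_1<\dots<v_N}D(\xi,v)D(\xi',v)\,e^{-s\sum_iv_i}\,dv,\\
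 D(\xi,v)=\frac{\prod_{i<j}\sinh\frac{\xi_j-\xi_i}2\sinh\frac{v_j-v_i}2}{\prod_{i,j}\cosh\frac{\xi_i-v_j}2}.
\end{gather*}
The integrand is positive, so we may restrict the integral to $v_i\in J_i$. For $i<j$, the distance between a point of $J_i$ and a point of $J_j$ differs from $(j-i)\eta$ by at most $\eta/2$. Each corresponding quotient of a $\sinh$ and a $\cosh$ is therefore at least $e^{-\eta/2}\tanh((j-i)\eta/4)$. It follows that
\[
 D(\xi,v),\;D(\xi',v)\ge e^{-N^2\eta}\prod_{l\ge1}\tanh(l\eta/4)^{2N}\ge e^{-N^2\eta-CN/\eta},
\]
where we used that $-\log\tanh$ is decreasing and integrable on $(0,\infty)$. Hence $\det\mathbb L[f]\ge e^{-Ck^{3/2}}$, and \eqref{eq:detupper} proves the claim.
\end{proof}

This answers the question in \cite[Remark~2]{DH}.

\begin{corollary}\label{cor:notrkm}
Assume \eqref{eq:rich}, fix $s\in\Sigma$, and choose the snapshots weakly greedily. There is $c>0$ such that, for all large $n$, no space $\mathcal Q_{k+1}(L,b)$ with $k\le cn^2$ contains an approximation of $u_s$ as accurate as $u_s^\RB$. In particular, no such space contains $u_s^\RB$.

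The same holds for the fully discrete method applied to $(L_h,b_h)$, provided that $h\le h_0(n)$, that \eqref{eq:mesh} holds with fixed $\varkappa$, and that $\norm{U_s^{\mathcal S}(0)-L_h^{-s}b_h}\le e^{-n}$.
\end{corollary}

\begin{proof}
By \eqref{eq:trace} and Theorem~\ref{thm:greedy} or~\ref{thm:discrete}, the error of the trace is at most $C'e^{-c'n}$, with constants independent of the meshes. Apply Theorem~\ref{thm:rkm} with $k=\lfloor cn^2\rfloor$, where $C\sqrt c<c'$.
\end{proof}

The order $n^2$ is sharp. Best rational approximation has error $O(e^{-2\pi\sqrt{sk}})$ \cite{Stahl}, so it reaches any accuracy $e^{-O(n)}$ with $k=O(n^2)$.

\subsection{Interpolation in the fractional order}

The traces $u_{\sigma_j}$ can be combined more accurately than by Galerkin projection in the extension. For snapshots in $\Sigma$, define the rational interpolant
\[
 u_s^{\mathrm{Int}}=\sum_{j=1}^n\ell_j(s)\,u_{\sigma_j},\qquad
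 \ell_j(s)=\prod_{i\ne j}\frac{s-\sigma_i}{\sigma_j-\sigma_i}\;\prod_{i=2}^n\frac{\sigma_j+\sigma_i}{s+\sigma_i}.
\]
Its error is governed by Zolotar\"ev's problem,
\begin{equation}\label{eq:zolo}
 Z_n=\min_{\sigma_j\in\Sigma}\;\max_{s\in\Sigma}\prod_{j=1}^n\Bigl|\frac{s-\sigma_j}{s+\sigma_j}\Bigr|\le2\exp\Bigl(-\frac{\pi^2n}{2\log(4\varrho)}\Bigr).
\end{equation}
The minimum is attained at the Zolotar\"ev points of $\Sigma$; see \cite{BT} for the bound. Let $d_n(L,b)$ be the Kolmogorov $n$-width of $\{u_s:s\in\Sigma\}$ in $H$.

\begin{theorem}\label{thm:width}
If $\lambda_1\ge1$ and $s\in\Sigma$, then
\begin{equation}\label{eq:interp}
 \norm{u_s-u_s^{\mathrm{Int}}}\le\varrho^{1/4}\norm b\prod_{j=1}^n\Bigl|\frac{s-\sigma_j}{s+\sigma_j}\Bigr|.
\end{equation}
With the supremum taken over all symmetric matrices $L\ge I$ of any size and all unit vectors $b$,
\[
 e^{-1/s_{\min}}(n+1)^{-3/2}Z_n\le\sup_{L,b}d_n(L,b)\le\varrho^{1/4}Z_n.
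\]
\end{theorem}

\begin{proof}
If $s$ is not a snapshot, apply Lemma~\ref{lem:muntz} with $p_0=s$ and $p_j=\sigma_j$. The residue of $\widehat G$ at $-\sigma_j$ is $-\ell_j(s)$, so $u_s-u_s^{\mathrm{Int}}=\sum_ib_iG(x_i)\varphi_i$. The bound on $\norm G_{L_\infty}$ gives \eqref{eq:interp} and the upper bound for the width.

For the lower bound, let $s_0,\dots,s_n\in\Sigma$ maximize $\prod_{i<j}|s_i-s_j|/(s_i+s_j)$. Varying one point at a time shows that $\prod_{j\ne i}|s_i-s_j|/(s_i+s_j)\ge Z_n$ for each $i$. Let $L$ be multiplication by $e^x$ in the $L_2$ space of the probability measure $\frac2ne^{-2x/n}dx$ on $(0,\infty)$, and let $b=1$. By Lemma~\ref{lem:muntz}, the distance of $u_{s_i}$ from the span of the other $u_{s_j}$ is
\[
 (ns_i+1)^{-1/2}\prod_{j\ne i}\frac{|s_i-s_j|}{s_i+s_j+2/n}\ge(n+1)^{-1/2}e^{-1/s_{\min}}Z_n.
\]
Approximating the measure by finitely supported ones gives matrices for which these distances are arbitrarily close to the same values. Suppose that an $n$-dimensional space approximates each $u_{s_i}$ within $d$. The $n+1$ approximants are linearly dependent, so $\norm{\sum_ic_iu_{s_i}}\le(n+1)d$ for some coefficients with $\max_i|c_i|=1$. One of the distances is thus at most $(n+1)d$, which proves the claim.
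\end{proof}

\begin{remark}
The product in \eqref{eq:interp} is the one in \cite[Lemma~3]{DH}, with the interval of orders in place of the spectral interval. Comparing factors shows that it is at most $(\varrho/(1+\varrho))^n\Theta_n(s)$. If $\lambda_1\ge1$ and \eqref{eq:rich} holds, Theorem~\ref{thm:trace} therefore implies that $u_s^{\mathrm{Int}}$ is exponentially more accurate than $u_s^\RB$ as $n\to\infty$, for any snapshots in $\Sigma$ and any other $s\in\Sigma$.
\end{remark}

\section{Application to a model problem}
\label{sec:model}

We close by evaluating our bounds for the example of \cite{DH},
\[
 (-\Delta)^su=1\quad\text{in }(0,1)^2,\qquad u=0\quad\text{on the boundary},\qquad\Sigma=[0.2,0.8].
\]
The numbers below come from the theorems and not from experiments.

The excited eigenvalues are $\pi^2(i^2+j^2)$ with $i,j$ odd, and the corresponding Fourier coefficients are $8/(\pi^2ij)$. The first part of \eqref{eq:rich} holds for every $\theta<1/2$. For $j=1$, the logarithms of the eigenvalues near $x$ have gaps $O(e^{-x/2})$, and each carries a mass of at least $ce^{-x}$. Hence \eqref{eq:rich} holds with $\theta=1/4$ and $\beta=2$, and all our results apply.

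\begin{itemize}
\item Chebyshev snapshots give $\Theta_n\le2\cdot3^{-n}$ on $\Sigma$. If the extended variable is not discretized, the RBM has error $O(3^{-n})$ uniformly over all conforming spatial discretizations. Greedy snapshots have an asymptotic convergence factor of at most $1/3$.
\item Interpolation at the Zolotar\"ev points of $\Sigma$ has error at most $2\sqrt2\,e^{-1.779n}$. Eleven stored vectors thus give every $u_s$, $s\in\Sigma$, to within $10^{-8}$ on every such discretization.
\item For comparison, the exponent in the RKM bound of \cite[Theorem~6]{DH} is $C^*\approx0.42$ on the mesh used there, and it tends to zero under refinement. By Theorem~\ref{thm:rkm}, no choice of poles gives a mesh-independent geometric rate.
\end{itemize}

These gains concern the dimension of the reduced model, and hence its storage and the cost of each query. Each snapshot in $s$ is itself a fractional solve, so we claim no saving in the offline phase. The traces needed for $u_s^{\mathrm{Int}}$ can be computed from a single rational Krylov space, which may then be discarded.

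\end{document}
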